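\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lE}{\widetilde{\mathbb{E}}}
\newcommand{\lP}{\widetilde{\mathbb{P}}}
\newcommand{\lambdaup}{\overline{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spl}{sp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Certified Perron Control:\\
Global Profile Selection with Subpolynomial Budget Loss}
\author{Claude}
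\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cheapest entrywise reduction that brings the Perron root
of a nonsymmetric nonnegative matrix, or the upper cone Rayleigh level
of a Metzler pencil, below a prescribed target.
The problem is convex at a fixed trial profile, but the choice of the
profile is not.
We show that a profile can be selected with a global guarantee.
For every $\delta>0$, a randomized polynomial-time algorithm meets the
target, certifies it, and spends at most $S^\delta$ times the minimum
budget in expectation, plus an inverse-polynomial fraction of the total
capacity. Here $S$ is the size of the problem.
In quasipolynomial time the factor is $\exp O(\sqrt{\log S})$.
No symmetry, irreducibility, or conditioning is assumed.
The result covers entrywise $L^1$ budgets, the nearest stable
nonnegative or Metzler matrix in the Frobenius norm, and, with a relaxed
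target, edge removal in directed networks.
The proof is a multiscale rounding of the Sherali--Adams relaxation for
systems of monotone linear inequalities.
For signed matrices, the subpolynomial guarantee is impossible unless
NP has randomized quasipolynomial-time algorithms.
\end{abstract}

% ================================================================
\section{Introduction}
% ================================================================

Lowering the growth rate of a directed network at least cost is a
nonconvex problem.
A positive trial profile makes it convex and certifies the outcome,
but it does not say whether a much cheaper intervention exists.
Our main result selects the profile so that the certified intervention
is within a subpolynomial factor of the global optimum.

We consider pencils $B-\lambda G$ with $B\in\R^{N\times N}$ and
$G=\diag(g_1,\ldots,g_N)$, $g_j>0$.
On the positive orthant, the trial bound of a profile $v>0$ and the
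upper cone level are
\begin{equation}
\label{eq:level}
q_B(v)=\max_j\frac{(B^Tv)_j}{g_jv_j},
\qquad
\lambdaup(B,G)=\inf_{v>0}q_B(v).
\end{equation}
For $B\ge0$ the level is the Perron root $\rho(G^{-1}B)$.
Given capacities $\bar h\ge0$, a target $\Lambda$, and a weighted
entrywise $L^p$ norm, the minimum budget is
\begin{equation}
\label{eq:budget}
\eta_*=\inf\bigl\{\|h\|:\ 0\le h\le\bar h,\
\lambdaup(B-h,G)\le\Lambda\bigr\}.
\end{equation}

Il'yasov and Valeev \cite{IV2026}, building on their cone minimax theory
\cite{IV2024}, minimize $q_{B-h}(v)$ under an $L^1$ budget by a linear
program, the $z$-LP.
The profile $v$ is an input to that program.
In their experiments a finite-difference ranking achieves a larger
decrease in every case, and the global optimum is not determined.
The missing step is the choice of $v$.

We supply this step when $B-\bar h$ is Metzler and its level is below
$\Lambda$.
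Let $S$ bound the bit length of the data and $1/\eps$.
For each integer $1\le k\le\sqrt{\log S}$, Theorem~\ref{thm:main}
computes in time $S^{O(k)}$ an admissible $h$ and a profile $v>0$ with
\[
q_{B-h}(v)<\Lambda,
\qquad
\E\|h\|\le S^{O(1/k)}\,\eta_*+\eps\|\bar h\|.
\]
The first inequality holds for every outcome of the random choices.
Constant $k$ gives any prescribed power $S^\delta$ in polynomial time,
and $k=\lfloor\sqrt{\log S}\rfloor$ gives $\exp O(\sqrt{\log S})$.

Earlier global guarantees use additional structure.
For undirected graphs, Saha, Adiga, Prakash and Vullikanti \cite{Saha}
reach $(1+\eps)\Lambda$ by removing edges at polylogarithmic times the
optimal cost. They also show that eigenvector rankings, of the kind used
in \cite{VanMieghem,Chen}, can lose a polynomial factor.
Their method covers closed walks of logarithmic length.
In a directed graph the Perron root can be determined by cycles of
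length $N$, which such walks do not detect.
Directed problems are tractable when the cost is convex in the
logarithms of the entries \cite{Preciado}, or when it is an induced
$L^1$ or $L^\infty$ operator norm \cite{NesterovProtasov}.
Neither class contains the norms in \eqref{eq:budget}.
In the Frobenius norm, the nearest stable nonnegative matrix problem
can have exponentially many local minima \cite{GuglielmiProtasov},
and the available algorithms are local
\cite{GuglielmiProtasov,Anderson}.

The directed problem also has a combinatorial side.
Its relation to acyclic subgraphs is studied in \cite{CvetkovicProtasov}.
When the entries are very unequal, single cycles govern the Perron root
and one meets length-bounded cuts, whose natural linear relaxation has
a polynomial gap \cite{Baier,Lee}.
For \eqref{eq:budget} with general $B\ge0$, we know of no earlier
efficient method with a factor better than a fixed power of $N$.

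The paper makes three contributions.
\begin{enumerate}
\item
\textbf{A rounding theorem for monotone linear inequalities.}
Locally consistent laws for a logarithmic profile can be turned into
one random profile. The expected truncated violation of every elementary
inequality grows by a controlled factor (Theorem~\ref{thm:rounding}).

\item
\textbf{Certified control with a global guarantee.}
We obtain the estimate above together with a computable lower bound
for $\eta_*$ (Theorem~\ref{thm:main}).
Nearest stable matrices and directed edge removal follow as corollaries.

\item
\textbf{Limits of the guarantee.}
Constant factors are as hard as for the feedback arc set problem.
For signed matrices, even the factor $2^{(\log S)^{1-\delta}}$ is
NP-hard (Proposition~\ref{prop:signed}).
\end{enumerate}

The local laws come from the Sherali--Adams hierarchy
\cite{SheraliAdams}.
We use the exponential-shift clustering of \cite{MPX,MPVX}.
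Repairing a potential in repeated small steps, and doing so on clusters
of small diameter, are ideas from negative-weight shortest paths
\cite{Goldberg,BNW}.
The new ingredient is Proposition~\ref{prop:field}, which concentrates
a thinly spread violation on few inequalities by a recursion in both
the size and the probability of a jump.

Section~\ref{sec:rows} introduces logarithmic profiles, and
Section~\ref{sec:rounding} proves the rounding theorem.
Control is treated in Section~\ref{sec:control} and hardness in
Section~\ref{sec:limits}.

% ================================================================
\section{Cone levels and logarithmic profiles}
\label{sec:rows}
% ================================================================

% ----------------------------------------------------------------
\subsection{The level of a Metzler pencil}
% ----------------------------------------------------------------

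A matrix is Metzler if its off-diagonal entries are nonnegative.
We use three classical facts \cite[Chapters~2 and~6]{Berman}.
For Metzler $A$, the level $\lambdaup(A,G)$ is the spectral abscissa
of $G^{-1}A$.
If this level is below $\Lambda$, then $\Lambda G-A^T$ has a nonnegative
inverse.
Finally, $C\ge0$, $u>0$ and $Cu\le\mu u$ imply $\rho(C)\le\mu$.
By \eqref{eq:level}, the level is nondecreasing in every entry.

\paragraph{The Perron profile can be a poor choice.}
Let $B$ be the adjacency matrix of a directed $N$-cycle, with
$\bar h=B$, $G=I$, $\Lambda=1/2$, and the unweighted $L^1$ norm.
At the Perron profile $v=\mathbf1$, the cheapest solution of
$q_{B-h}(v)\le\Lambda$ is $h=B/2$, of cost $N/2$.
The matrix $B/2$ has the same Perron profile, so recomputing the profile
changes nothing. Deleting one edge costs $1$ and gives level zero.

% ----------------------------------------------------------------
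\subsection{Rows, losses, and slacks}
% ----------------------------------------------------------------

Let $V$ be a finite set.
A \emph{row} $r=(i,b)$ consists of a \emph{head} $i\in V$ and a vector
$b\in\R_+^V$ with at most two nonzero entries.
Its \emph{mass} is $\sum_jb_j$.
The row represents the inequality $\sum_jb_je^{f_j}\le e^{f_i}$.
For $i\in U\subseteq V$ and $f\in\R^U$, put
\[
\Psi_r(f)=\log\sum_{j\in U}b_je^{f_j-f_i}\in[-\infty,\infty).
\]
Terms outside the domain of $f$ are omitted, so restricting $f$ cannot
increase $\Psi_r$. Adding a constant to $f$ does not change it.

Fix $\kappa\in[0,1]$. For $y\in[-\infty,\infty)$ define
\[
\ell(y)=\min\{1,y_+\},
\qquad
s(y)=\min\{\kappa,(-y)_+\}.
\]
The \emph{loss} and \emph{slack} of $f$ are
$\ell_r(f)=\ell(\Psi_r(f))$ and $s_r(f)=s(\Psi_r(f))$.
We omit $r$ when the row is fixed.
The loss is truncated because deleting an entry has finite cost,
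however large the violation it removes.
This truncation is the source of nonconvexity.

For $0<\zeta<1$, set
\[
\spl(t)=\log(1+e^t),
\qquad
\sigma(t)=(\spl(t)-\zeta)_+ .
\]
The function $\sigma$ is nondecreasing and $1$-Lipschitz.
It vanishes for $t\le\log\zeta$, and $|\sigma(t)-t_+|\le1$.
Scalar functions act on vectors componentwise.

\begin{lemma}[Admissible operations]
\label{lem:ops}
Fix a row of mass at most one and a finite family $\lambda_\nu>0$ with
$\sum_\nu\lambda_\nu\le1$.
\begin{enumerate}
\item[(a)]
$\Psi(\sum_\nu\lambda_\nu f^\nu)\le\sum_\nu\lambda_\nu\Psi(f^\nu)$.
\item[(b)]
If $y\le\sum_\nu\lambda_\nu y_\nu$, then
$\ell(y)\le\sum_\nu\ell(y_\nu)$ and
$s(y)\ge\sum_\nu\lambda_\nu s(y_\nu)-\sum_\nu\ell(y_\nu)$.
\item[(c)]
For a constant $c$, $\ell(\min\{f,c\})\le\ell(f)$.
If $f_i\le c$, then $s(\min\{f,c\})\ge s(f)$.
\item[(d)]
$\ell(\spl f)\le\ell(f)$. If $f_i\ge0$, then $s(\spl f)\ge s(f)/4$.
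Both statements hold for $\s igma$ with an additive error $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from convexity and $\Psi(0)\le0$.
Part (b) is trivial if some $y_\nu\ge1$; otherwise use
$y_\nu\le\ell(y_\nu)-s(y_\nu)$.
In (c), the new value of $\Psi$ is at most $\Psi(f)$ if $f_i\le c$,
and at most zero if $f_i>c$.
For (d), observe that
\[
e^{\Psi(\spl f)}\le\frac{1+e^{f_i}e^{\Psi(f)}}{1+e^{f_i}}.
\]
This proves the loss bound.
If $f_i\ge0$ and $s(f)>0$, the right side is at most
$(1+e^{-s(f)})/2\le e^{-s(f)/4}$.
Since $0\le\spl-\sigma\le\zeta$, replacing $\spl$ by $\sigma$ changes
$\Psi$ by at most $\zeta$.
\end{proof}

% ================================================================
\section{Rounding locally consistent profiles}
\label{sec:rounding}
% ================================================================

Throughout this section $k\ge1$ and $M$ are integers, and
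\begin{equation}
\label{eq:parameters}
M\ge10^{8k},\qquad |V|\le M^k,\qquad
\zeta=M^{-k},\qquad L=\log(1/\zeta).
\end{equation}
In particular, $L\le M$, $\ 4^{2k+1}\le M$, and $64\log_2(8|V|)\le M$.

% ----------------------------------------------------------------
\subsection{Local laws and fields}
% ----------------------------------------------------------------

Let $\mathcal Y\subset[0,M^k]$ be finite.
A \emph{system of local laws} assigns to each $T\subseteq V$ with
$|T|\le2k+3$ a probability law for $(Y_w)_{w\in T}\in\mathcal Y^T$,
consistently with taking marginals.
These conditions are linear.
There need not be a joint law for all the $Y_w$.
We write $\lE,\lP$ for the local laws and reserve $\E,\Prob$ for the
random choices of the algorithm.

A \emph{field} on $U\subseteq V$ is a family of real variables
\[
X_w=\chi_w\bigl(Y_w,(Y_o)_{o\in O}\bigr),\qquad w\in U,
\]
where $O\subseteq V$ does not depend on $w$.
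For integers $0\le\alpha,\beta\le k$, put
\[
d=\alpha+\beta,\qquad J=M^{5+\alpha},\qquad \theta=M^{\beta-k}.
\]
The field has \emph{type} $(\alpha,\beta)$ if $|O|\le2k-d$ and
\begin{equation}
\label{eq:type}
|X_u-X_w|\le J,\qquad \lP(X_u\ne X_w)\le\theta
\qquad(u,w\in U).
\end{equation}
Any $d+3$ of its values have a joint law. Define
\[
a(w)=\lE X_w,
\qquad
m(u,w)=\lE|X_u-X_w|.
\]
The three-point laws show that $m$ satisfies the triangle inequality.

Fix a row $(i,b)$ of mass at most one with $i\in U$, and put
\[
x=\lE\,\ell(X)+\zeta,
\qquad
\varrho_j=\log(1/b_j)\ge0 .
\]
We call $j\in U$ a \emph{neighbor} if $b_j>0$.
By \eqref{eq:type}, $\Psi(X)\le J$, and hence
\begin{equation}
\label{eq:psi-linear}
\Psi(X)\le J\ell(X)-s(X).
\end{equation}
For a neighbor $j$ we have $X_j-X_i\le\varrho_j+\Psi(X)$, so
\begin{equation}
\label{eq:upward}
\lE(X_j-X_i)_+\le\theta\varrho_j+Jx .
\end{equation}

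% ----------------------------------------------------------------
\subsection{Rounding the mean of a field}
% ----------------------------------------------------------------

The mean $a$ can have loss of order $Jx$, because averaging turns a rare
large violation into a certain small one.
To remove the factor $J$, we split the field locally into parts of small
range and parts that are rarely nonzero.
The mean of a rare part can be made $M$ times steeper at no harm to
the rows it satisfies.
We can therefore replace it by a staircase that is flat at most points.
The local results are then joined by a minimum and a soft maximum,
both of which preserve rows.

For type $(\alpha,\beta)$, set
\[
R=\frac{\theta J}{M^3},\qquad
\gamma=4^{d+1}\theta,\qquad
K_d=3000^dM^5 .
\]

\begin{proposition}[Rounding a field]
\label{prop:field}
For a field $X$ of type $(\alpha,\beta)$ on $U$, there is a random
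$f\in\R^U$ that always satisfies
\begin{equation}
\label{eq:precision}
\|\gamma f-a\|_\infty\le R .
\end{equation}
For every row of mass at most one with head in $U$, and every
$\kappa\in[0,1]$,
\begin{align}
\E\,\ell(f)&\le K_d\,x/\theta,
\label{eq:loss}\\
\E\,s(f)&\ge64^{-d-1}\,\lE\,s(X)-K_d\,x-\kappa/M
\qquad\text{if }\beta=k.
\label{eq:slack}
\end{align}
The construction does not depend on the row or on $\kappa$.
\end{proposition}

\begin{proof}
We use induction on $d$.
Both estimates are trivial when $x>\theta/M^5$.
When analyzing a row we may therefore assume
\begin{equation}
\label{eq:light}
x\le\theta/M^5,\qquad\text{that is,}\qquad Jx\le R/M^2 .
\end{equation}

\emph{Step 0: the cases $\alpha=0$ and $\beta=0$.}
Take $f=a/\gamma$.
If $\beta=0$, then $x\ge\zeta=\theta$, and no row satisfies
\eqref{eq:light}.
Let $\alpha=0$, so that $J=M^5$.
The event $\mathcal A$ that $X_j\ne X_i$ for some neighbor $j$ has
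probability at most $2\theta\le\gamma$.
On the indices of the row,
$f-f_i=\gamma^{-1}\lE[(X-X_i)\mathbf1_{\mathcal A}]$.
Lemma~\ref{lem:ops}(a) and \eqref{eq:psi-linear} give
\[
\Psi(f)\le\gamma^{-1}\lE[\Psi(X)\mathbf1_{\mathcal A}]\le Jx/\gamma,
\]
which proves \eqref{eq:loss}.
If $\beta=k$, then $\gamma\ge1$ and we may take $\mathcal A$ to be the
sure event. This gives
$\Psi(f)\le\gamma^{-1}(Jx-\lE s(X))$ and proves \eqref{eq:slack}.

From now on $\alpha,\beta\ge1$. Then $J\ge M^6$, and consequently
\begin{equation}
\label{eq:room}
R/\gamma\ge M^2,\qquad \theta\le R/M^3 .
\end{equation}
Put $H=J/(2M)$ and $n=|U|$.

\emph{Step 1: a random cover.}
Draw independent $\xi_o\ge0$, $o\in U$, with
$\Prob(\xi_o>t)=2^{-t/(8R)}$.
Condition on $\max_o\xi_o\le8R\log_2(4n)$, an event of probability
at least $3/4$. Define
\[
\begin{gathered}
D_o(w)=m(o,w)-\xi_o,\qquad D(w)=\min_oD_o(w),\\
U_o=\{w\in U:D_o(w)\le D(w)+8R\},\qquad
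\mathcal C(w)=\{o:w\in U_o\}.
\end{gathered}
\]
The functions $D_o$ and $D$ are $1$-Lipschitz for $m$.
Since $D(w)\le D_w(w)\le0$, each $w\in U_o$ satisfies
\[
m(o,w)\le8R\log_2(8n)\le\frac{RM}{8}=\frac{\theta H}{4M}.
\]
Markov's inequality gives
\begin{equation}
\label{eq:rare}
\lP(|X_w-X_o|>H/2)\le\frac{\theta}{2M}\qquad(w\in U_o).
\end{equation}

We recall the overlap argument of \cite{MPX,MPVX}.
For the unconditioned shifts, fix the indices of the $t$ smallest values
$D_o(w)$ and fix all the remaining values, the least of which is $y$.
The $t$ gaps $y-D_o(w)$ are then independent.
By lack of memory, each is at most $8R$ with probability at most $1/2$.
Thus $\Prob(|\mathcal C(w)|>t)\le2^{-t}$.
After the conditioning above, we still have
\begin{equation}
\label{eq:overlap}
\E|\mathcal C(w)|\le3,\qquad \Prob(|\mathcal C(w)|=1)\ge\tfrac14 .
\end{equation}
Expectations in Steps 2 and 3 are conditional on $\xi$.

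\emph{Step 2: four local fields.}
On each nonempty $U_o$ put $Z=X-X_o$ and
\[
\begin{aligned}
X^1&=\sigma(\min\{Z,H\}),&
X^2&=\sigma(\min\{Z,0\}+H),\\
X^3&=\sigma(Z-H),&
X^4&=\min\{Z+H,0\}.
\end{aligned}
\]
These are $1$-Lipschitz functions of $Z$, and they are fields with
$O$ replaced by $O\cup\{o\}$.
The first two take values in $[0,H+1]\subset[0,J/M]$, so they have type
$(\alpha-1,\beta)$.
The last two vanish when $|Z|\le H/2$, because $H/2\ge L$.
By \eqref{eq:rare} they have type $(\alpha,\beta-1)$.

Let $a^\nu$ be the mean of $X^\nu$.
The differences $X^1+X^3-Z_+$ and $X^2+X^4-H-\min\{Z,0\}$ are functions
of $Z$ bounded by $2$ in absolute value.
Also $Z_w=0$ with probability at least $1-\theta$.
Hence, with constants independent of $w\in U_o$,
\begin{equation}
\label{eq:means}
\begin{aligned}
\bigl|2(a^1+a^3)(w)-(a+D_o)(w)-\mathrm{const}\bigr|&\le8\theta,\\
\bigl|2(a^2+a^4)(w)-(a-D_o)(w)-\mathrm{const}\bigr|&\le8\theta.
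\end{aligned}
\end{equation}
Here we used $2Z_+=Z+|Z|$ and $2\min\{Z,0\}=Z-|Z|$.

Suppose that the head $i$ lies in $U_o$.
The values of $X$ at $o$ and at the indices of the row have a joint law.
Parts (c) and (d) of Lemma~\ref{lem:ops} give, pointwise,
\[
\ell(X^\nu)\le\ell(X)+\zeta,
\qquad
s(X^1)+s(X^2)\ge\tfrac14s(X)\mathbf1_{\{|Z_i|\le H\}}-\zeta .
\]
For the second inequality, use $X^1$ if $0\le Z_i\le H$ and $X^2$ if
$-H\le Z_i\le0$. With \eqref{eq:rare}, we obtain
\begin{equation}
\label{eq:children}
\lE\ell(X^\nu)+\zeta\le2x,
\qquad
\lE s(X^1)+\lE s(X^2)\ge\tfrac14\lE s(X)-\frac{\kappa}{8M}-\zeta .
\end{equation}

\emph{Step 3: rounding the local fields.}
We construct $f^{o,\nu}\in\R^{U_o}$, $\nu=1,\ldots,4$, with
\begin{equation}
\label{eq:local}
\Bigl\|\frac\gamma4f^{o,\nu}-a^\nu\Bigr\|_\infty\le\frac R{20},
\qquad
\sum_{\nu=1}^4\E\,\ell(f^{o,\nu})\le816K_{d-1}\frac x\theta
\quad\text{if }i\in U_o .
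\end{equation}
For $\nu=1,2$, take the vector given by the induction hypothesis.
Its scale factor is $\gamma/4$, its error is at most $R/M$, and its
expected loss is at most $2K_{d-1}x/\theta$.

For $\nu=3,4$, the induction hypothesis gives $f'$ with
\[
\Bigl\|\frac{\gamma}{4M}f'-a^\nu\Bigr\|_\infty\le\frac RM,
\qquad
\E\,\ell(f')\le2MK_{d-1}\frac x\theta .
\]
Put $P=4R/\gamma$ and $Q=P/50$. By \eqref{eq:room}, $P\ge L$ and $Q\ge1$.
Apply \eqref{eq:upward} to $X^\nu$, and use \eqref{eq:children} and
\eqref{eq:light}. Every neighbor $j\in U_o$ then satisfies
\begin{equation}
\label{eq:increment}
f'_j-f'_i
\le\frac{4M}{\gamma}
\Bigl(\frac{\theta\varrho_j}{M}+2Jx+\frac{2R}{M}\Bigr)
\le\varrho_j+3P .
\end{equation}
Define the staircase
\[
\Sigma(t)=\min_{z\in\mathbb Z}\bigl\{zQ+\spl(t-zMQ)\bigr\}.
\]
It satisfies $0\le\Sigma(t)-t/M\le2Q$.
The lower bound follows from $\spl(y)\ge y/M$, and the upper bound from
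the choice $z=\lceil t/(MQ)\rceil$.
Draw $\omega$ uniformly from $[0,MQ)$, independently of $f'$, and set
\[
f^{o,\nu}=\Sigma(f'+\omega)-\omega/M .
\]
The error in \eqref{eq:local} is at most $\gamma Q/2+R/M=R/25+R/M\le R/20$.

Let $z$ attain the minimum at $t=f'_i+\omega$. Then
\[
\Sigma(f'+\omega)\le zQ+\spl(f'+\omega-zMQ),
\]
with equality at the head.
Lemma~\ref{lem:ops}(d) gives $\ell(f^{o,\nu})\le\ell(f')$ for every
$\omega$.
Now suppose that, for some integer $z$,
\begin{equation}
\label{eq:flat}
(z-1)MQ+Q+1\le f'_i+\omega\le zMQ-4P .
\end{equation}
This $z$ is the minimizer at the head, since its term is at most
$zQ+\log2$ and every other term is at least $zQ+1$.
By \eqref{eq:increment},
\[
e^{\Psi(f^{o,\nu})}
\le\sum_{j\in U_o}b_j\bigl(1+e^{f'_j+\omega-zMQ}\bigr)
\le1+2e^{-P}\le1+2\zeta .
\]
Given $f'$, condition \eqref{eq:flat} fails with probability
$(Q+1+4P)/(MQ)\le202/M$. Therefore
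\[
\E\,\ell(f^{o,\nu})\le\frac{202}{M}\,\E\,\ell(f')+2\zeta
\le406K_{d-1}\frac x\theta .
\]
This proves \eqref{eq:local}.

\emph{Step 4: joining the local vectors.}
On $U_o$ put
\[
F_o^+=\tfrac12(f^{o,1}+f^{o,3})+\mathrm{const},
\qquad
F_o^-=\tfrac12(f^{o,2}+f^{o,4})+\mathrm{const}.
\]
By \eqref{eq:means}, \eqref{eq:local} and \eqref{eq:room}, the constants
can be chosen so that
\begin{equation}
\label{eq:Fo}
|\gamma F_o^\pm-(a\pm D_o)|\le R/5+8\theta\le R/4\qquad\text{on }U_o .
\end{equation}
For $w\in U$ define
\[
F^+(w)=\min_{o\in\mathcal C(w)}F_o^+(w),\qquad
F^-(w)=\log\sum_{o\in\mathcal C(w)}e^{F_o^-(w)},\qquad
f=\frac{F^++F^-}{2}.
\]
The set $\mathcal C(w)$ contains the minimizer of $D_o(w)$, and
$\gamma\log n\le\gamma L\le R/4$. Hence
\begin{equation}
\label{eq:F}
|\gamma F^+-(a+D)|\le R/4,
\qquad
-R/4\le\gamma F^--(a-D)\le R/2 .
\end{equation}
The function $D$ cancels in the average, so
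$\|\gamma f-a\|_\infty\le R/2$. This proves \eqref{eq:precision}.

\emph{Step 5: the effect on a row.}
Let $\mathcal N=\{j\in U:m(i,j)\le3R\}$.
For a neighbor $j\notin\mathcal N$, \eqref{eq:upward} and
\eqref{eq:light} give
\[
a(j)-a(i)=2\lE(X_j-X_i)_+-m(i,j)\le2\theta\varrho_j-2R .
\]
Thus $f_j-f_i\le(2\theta\varrho_j-R)/\gamma\le\varrho_j-L$, and
$b_je^{f_j-f_i}\le\zeta$.

Let $o$ attain the minimum defining $F^+(i)$.
By \eqref{eq:Fo} and \eqref{eq:F}, $D_o(i)\le D(i)+R/2$.
The Lipschitz property gives $D_o\le D+7R$ on $\mathcal N$, so
$\mathcal N\subseteq U_o$.
On $\mathcal N$ we have $F^+\le F_o^+$, with equality at $i$. Therefore
\[
\Psi(F^+|_{\mathcal N})\le\max_{o\in\mathcal C(i)}\Psi(F_o^+).
\]

Next let $j\in\mathcal N$ and $o\in\mathcal C(j)\setminus\mathcal C(i)$.
Then $D_o(j)>D(j)+2R$, so $F_o^-(j)\le F^-(j)-R/\gamma$ by
\eqref{eq:Fo} and \eqref{eq:F}.
All such $o$ together contribute at most a fraction
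$ne^{-R/\gamma}\le\zeta$ of $e^{F^-(j)}$. It follows that
\[
(1-\zeta)\sum_{j\in\mathcal N}b_je^{F^-(j)}
\le\sum_{o\in\mathcal C(i)}\sum_{j\in U_o}b_je^{F_o^-(j)}
\le e^{F^-(i)}\max_{o\in\mathcal C(i)}e^{\Psi(F_o^-)} .
\]

Put
\[
\Xi=\tfrac12\max_{o\in\mathcal C(i)}\Psi(F_o^+)
+\tfrac12\max_{o\in\mathcal C(i)}\Psi(F_o^-).
\]
Convexity on $\mathcal N$ and the bound for the other neighbors give
$e^{\Psi(f)}\le e^{\Xi+\zeta}+2\zeta$. Hence
\[
\Psi(f)\le\max\{\Xi,-1\}+7\zeta .
\]
The functions $\ell$ and $s$ are monotone, $1$-Lipschitz, and constant
below $-1$. Parts (a) and (b) of Lemma~\ref{lem:ops} now yield
\begin{equation}
\label{eq:loss-sum}
\ell(f)\le\sum_{o\in\mathcal C(i)}\sum_{\nu=1}^4\ell(f^{o,\nu})+7\zeta
\end{equation}
and, when $\mathcal C(i)=\{o\}$,
\begin{equation}
\label{eq:slack-sum}
s(f)\ge\tfrac14\bigl(s(f^{o,1})+s(f^{o,2})\bigr)
-\sum_{\nu=1}^4\ell(f^{o,\nu})-7\zeta .
\end{equation}
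By \eqref{eq:overlap}, \eqref{eq:local} and \eqref{eq:loss-sum},
\[
\E\ell(f)\le2448K_{d-1}x/\theta+7\zeta\le K_dx/\theta,
\]
which is \eqref{eq:loss}.

Finally let $\beta=k$, and fix $\xi$ with $|\mathcal C(i)|=1$.
The induction hypothesis \eqref{eq:slack} applies to $X^1$ and $X^2$.
Together with \eqref{eq:children}, \eqref{eq:local} and
\eqref{eq:slack-sum}, it gives
\[
\begin{aligned}
\E[s(f)\mid\xi]
&\ge\frac{64^{-d}}4\Bigl(\frac{\lE s(X)}4-\frac\kappa{8M}-\zeta\Bigr)
-817K_{d-1}x-\frac{\kappa}{2M}-7\zeta\\
&\ge\frac{64^{-d}}{16}\lE s(X)-K_dx-\frac\kappa M .
\end{aligned}
\]
Such $\xi$ have probability at least $1/4$, and $s(f)\ge0$ always.
This proves \eqref{eq:slack}.
\end{proof}

% ----------------------------------------------------------------
\subsection{Simultaneous rounding of all rows}
% ----------------------------------------------------------------

Proposition~\ref{prop:field} concerns rows that the constant profile
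already satisfies.
Its slack estimate lets us remove a fixed fraction of an existing
violation, and we iterate this step.

\begin{theorem}[Rounding local laws]
\label{thm:rounding}
Assume \eqref{eq:parameters}.
From a system of local laws one can construct a random $f\in\R^V$ such
that every row $r$ of mass at most two satisfies
\[
\E\,\ell_r(f)\le M^8\bigl(\lE\,\ell_r(Y)+\zeta\bigr).
\]
The construction uses $M^2(2|V||\mathcal Y|)^{O(k)}$ real operations,
including evaluations of $\exp$ and $\log$ and uniform random draws.
\end{theorem}

\begin{proof}
Use the parameters of type $(k,k)$, so that $\theta=1$, $J=M^{k+5}$,
$R=M^{k+2}$ and $\gamma\ge1$.
Start with $f^0=0$.
For $0\le t<T=M^2$, apply Proposition~\ref{prop:field} to the field
$Y-f^t$, call the result $u^t$, and put $f^{t+1}=f^t+u^t$.
By \eqref{eq:precision},
\[
\|f^{t+1}-\lE Y\|_\infty
\le(1-1/\gamma)\|f^t-\lE Y\|_\infty+R/\gamma .
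\]
Thus $\|f^t-\lE Y\|_\infty\le R$ for all $t$, and $Y-f^t$ does have type
$(k,k)$. Return $f=f^T$.

Fix $r=(i,b)$, and put $y=\lE\ell_r(Y)+\zeta$ and $K=K_{2k}$.
Write $\delta_t=\Psi_r(f^t)_+$, so that $\delta_0\le\log2$.
Let $r_t$ be the row with head $i$ and weights
$b_j\exp(f^t_j-f^t_i-\delta_t)$.
It has mass at most one, and
\[
\Psi_{r_t}(u)=\Psi_r(f^t+u)-\delta_t .
\]
Use the cap $\kappa_t=\min\{1,\delta_t\}$ for its slack. Pointwise,
\[
\ell_{r_t}(Y-f^t)\le\ell_r(Y),
\qquad
s_{r_t}(Y-f^t)\ge\kappa_t-\ell_r(Y).
\]
Let $\ell_t$ and $s_t$ be the loss and slack of $u^t$ for $r_t$.
Since $64^{-2k-1}\ge2/M$, Proposition~\ref{prop:field} gives,
conditionally on the previous steps,
\[
\E\ell_t\le Ky,
\qquad
\E s_t\ge\kappa_t/M-2Ky .
\]
The quantity $\delta_t+\ell_t-s_t$ is always nonnegative, and it is at
least $\delta_{t+1}$ when $\ell_t<1$.

Let $\mathcal G_t$ be the event $\sum_{t'<t}\ell_{t'}\le1/4$.
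On this event $\delta_t\le\log2+1/4<1$, so $\kappa_t=\delta_t$.
Since $\mathcal G_{t+1}\subseteq\mathcal G_t$, the numbers
$z_t=\E[\delta_t\mathbf1_{\mathcal G_t}]$ satisfy
\[
z_{t+1}\le(1-1/M)z_t+3Ky .
\]
Hence $z_T\le e^{-M}+3MKy$, where $e^{-M}\le\zeta\le y$.
By Markov's inequality, $\mathcal G_T$ fails with probability at most
$4M^2Ky$. Since $K\le M^6/10$, we conclude that
\[
\E\ell_r(f)\le z_T+4M^2Ky\le8M^2Ky\le M^8y .
\]

The recursion in Proposition~\ref{prop:field} has depth at most $2k$ and
at most $4|V|$ branches at each call.
Every mean or distance is a sum of at most $|\mathcal Y|^{2k+3}$ terms.
The minimum defining $\Sigma(t)$ is attained within distance one of
$t/(MQ)$. This gives the operation count.
\end{proof}

% ================================================================
\section{Finite-budget control with a global guarantee}
\label{sec:control}
% ================================================================

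Fix an integer $p\ge1$ and weights $c_{ij}>0$, and put
\[
\|h\|=\Bigl(\sum_{i,j}c_{ij}|h_{ij}|^p\Bigr)^{1/p}.
\]
The data $B,G,\bar h,\Lambda,c_{ij}$ are rational and $\bar h\ne0$.
Entries with $\bar h_{ij}=0$ cannot be controlled.
For $0<\eps<1$, let $S\ge3$ bound both $1/\eps$ and the total bit length
of the data.

% ----------------------------------------------------------------
\subsection{Selection of the profile and the intervention}
% ----------------------------------------------------------------

\begin{theorem}[Globally approximate certified control]
\label{thm:main}
Suppose that $B-\bar h$ is Metzler and
$\lambdaup(B-\bar h,G)<\Lambda$.
There is a constant $c=c(p)$ with the following property.
For every integer $1\le k\le\sqrt{\log S}$, a randomized algorithm
computes in time $S^{ck}$ a deterministic lower bound $\eta_0\le\eta_*$,
a rational matrix $0\le h\le\bar h$, and a rational vector $v>0$.
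They satisfy
\[
q_{B-h}(v)<\Lambda\quad\text{always},
\qquad
\E\|h\|\le S^{c/k}\eta_0+\eps\|\bar h\| .
\]
\end{theorem}

\begin{proof}
Rescale the weights so that $\|\bar h\|=1$, and put
$\pi_{ij}=c_{ij}\bar h_{ij}^p$.
It suffices to treat $\eps$ equal to a power of $1/2$ and to obtain the
additive term $8\eps$.
We count real operations here; Remark~\ref{rem:precision} treats finite
precision.

\emph{Step 1: eliminating the uncontrollable part.}
Write $h_{ij}=t_{ij}\bar h_{ij}$ with $t_{ij}\in[0,1]$, and set
\[
A=\Lambda G-(B-\bar h)^T,\qquad
W=A^{-1}\ge0,\qquad
C(t)=W(\bar h-h)^T\ge0 .
\]
Suppose that $\rho(C(t))<1$. Since $W$ has no zero row,
\begin{equation}
\label{eq:certificate}
v=(I-C(t))^{-1}W\mathbf1>0,
\qquad
\bigl(\Lambda G-(B-h)^T\bigr)v=\mathbf1,
\end{equation}
and so $q_{B-h}(v)<\Lambda$.

Conversely, suppose that $\lambdaup(B-h,G)\le\Lambda$.
For each $\delta>0$ there is $v>0$ with
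$(\bar h-h)^Tv\le(A+\delta G)v$.
Multiplying by the nonnegative inverse of $A+\delta G$ gives
$\rho((A+\delta G)^{-1}(\bar h-h)^T)\le1$.
Letting $\delta\downarrow0$ yields $\rho(C(t))\le1$.
The spectral abscissa is continuous, so the infimum in
\eqref{eq:budget} is attained at some $t^*$, and $\rho(C(t^*))\le1$.

\emph{Step 2: a system of rows.}
Introduce positive variables $u_i,w_{ij}$ and the inequalities
\begin{equation}
\label{eq:system}
\sum_{i,j}\frac{W_{lj}\bar h_{ij}}{1+\eps}\,w_{ij}\le u_l,
\qquad l=1,\ldots,N .
\end{equation}
The coefficients have bit length $S^{O(1)}$.
Each nonzero left side can be evaluated in $S^{O(1)}$ steps of the form
$z=z'+z''$ or $z=bz'$ with $0<b\le2$.
Give each step a new variable $z$ and the row $z'+z''\le z$ or $bz'\le z$.
Add the row $z\le u_l$ for the last variable.
We call these the \emph{structural rows}.
If their losses have sum $\Delta<1$, then \eqref{eq:system} holds with
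right side $e^\Delta u_l$.

Let $\mathcal T=\{1/2,1/4,\ldots,\eps/2\}$.
For each $(i,j)$ and $\tau\in\mathcal T$, add the row
$(1-\tau)u_i\le w_{ij}$, with loss $\ell_{ij\tau}$.
All rows have mass at most two.
For the vector $f$ of logarithms of all variables, define
\[
\mathcal L(f)
=\sum_{i,j}\pi_{ij}\sum_{\tau\in\mathcal T}\tau^{p-1}\ell_{ij\tau}(f)
+\sum_{r\ \mathrm{structural}}\ell_r(f),
\qquad
\tilde t_{ij}=\Bigl(1-\frac{w_{ij}}{u_i}\Bigr)_+ .
\]
With $y=(\tilde t_{ij}-\tau)_+/(1-\tau)$, we have
$\ell_{ij\tau}=\min\{1,-\log(1-y)\}\in[y,2y]$. Thus
\begin{equation}
\label{eq:hinge}
(\tilde t_{ij}-\tau)_+\le\ell_{ij\tau}(f)\le4(\tilde t_{ij}-\tau)_+ .
\end{equation}
For $t\in[0,1]$ we also have
\begin{equation}
\label{eq:power}
4^{-p}(t^p-\eps^p)
\le\sum_{\tau\in\mathcal T}\tau^{p-1}(t-\tau)_+
\le|\mathcal T|\,t^p .
\end{equation}
For the lower bound with $t\ge\eps$, retain the term with
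$t/4<\tau\le t/2$.

\emph{Step 3: every $f$ gives a certified intervention.}
Let $\Delta$ be the smaller of $1$ and the total structural loss.
Round $\tilde t_{ij}+\Delta+\eps$ up to a multiple of $\eps$, truncate at
$1$, and call the result $t_{ij}$.
If $\Delta=1$, then $C(t)=0$.
Otherwise $(1-\tilde t_{ij})u_i\le w_{ij}$ gives
$C(\tilde t)u\le(1+\eps)e^\Delta u$. Moreover,
\[
1-t_{ij}\le(1-\tilde t_{ij})(1-\Delta)(1-\eps),
\]
so $\rho(C(t))\le1-\eps^2$.
In both cases \eqref{eq:certificate} supplies the profile $v$.
Since $\sum\pi_{ij}=1$ and $\Delta^p\le\mathcal L(f)$, the triangle
inequality, \eqref{eq:hinge} and \eqref{eq:power} give
\begin{equation}
\label{eq:recovery}
\|h\|\le\bigl(4^p\mathcal L(f)+\eps^p\bigr)^{1/p}+\Delta+2\eps
\le5\mathcal L(f)^{1/p}+3\eps .
\end{equation}

\emph{Step 4: a comparison vector of bounded range.}
Put
\[
u=\bigl((1+\eps)I-C(t^*)\bigr)^{-1}\mathbf1,
\qquad
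w_{ij}=(1-t^*_{ij})u_i
+\Bigl(1+\sum_{l,i',j'}W_{lj'}\bar h_{i'j'}\Bigr)^{-1}.
\]
The Neumann series gives $u_i\ge1/2$.
The inverted matrix has determinant at least $\eps^N$ in absolute value,
so Cramer's rule gives $\log u_i\le S^{O(1)}$.
Since $C(t^*)u+\mathbf1=(1+\eps)u$, the inequalities \eqref{eq:system}
hold. Also $\tilde t\le t^*$.

Evaluate the auxiliary variables exactly, take logarithms, and subtract
the least one. By \eqref{eq:hinge} and \eqref{eq:power}, the resulting
vector $f^*$ satisfies
\[
\mathcal L(f^*)\le4|\mathcal T|\eta_*^p,
\qquad 0\le f^*\le n_0 .
\]
Here $n_0$ is a fixed power of $S$, chosen also to bound the numbers of
variables and rows.

\emph{Step 5: relaxation and rounding.}
Apply Section~\ref{sec:rounding} with $k'=k+8$ in place of $k$ and
\[
M=\max\bigl\{10^{8k'},\ \lceil(3n_0\eps^{-p})^{1/k}\rceil\bigr\},
\qquad \zeta=M^{-k'} .
\]
Then $n_0\le M^{k'}$ and $3n_0M^8\zeta\le\eps^p$.
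Since $k^2\le\log S$, both $M$ and $|\mathcal T|$ are $S^{O(1/k)}$.
Let $\mathcal Y$ consist of the multiples of $\zeta$ in $[0,M^{k'}]$.
It has $S^{O(1)}$ elements.

Minimize $\lE\mathcal L(Y)$, interpreted row by row, over all systems of
local laws. In the objective, round each loss up to a rational number
within $\zeta$.
This is a rational linear program of size $S^{O(k)}$; let $z_*$ be its
value.
Rounding $f^*$ down to $\mathcal Y$ changes each loss by at most $\zeta$,
and all coefficients of $\mathcal L$ are at most one.
Hence $z_*\le4|\mathcal T|\eta_*^p+2n_0\zeta$, and
\[
\eta_0:=\Bigl(\frac{(z_*-2n_0\zeta)_+}{4|\mathcal T|}\Bigr)^{1/p}
\le\eta_* .
\]
Theorem~\ref{thm:rounding}, applied to an optimal system, gives a random
$f$ with
\[
\E\mathcal L(f)\le M^8(z_*+n_0\zeta)
\le4|\mathcal T|M^8\eta_0^p+\eps^p .
\]
By \eqref{eq:recovery} and Jensen's inequality,
$\E\|h\|\le5(4|\mathcal T|M^8)^{1/p}\eta_0+8\eps$.
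\end{proof}

For the $L^1$ norm, the $z$-LP of \cite{IV2026} with the returned profile
and budget $\|h\|$ therefore has value below $\Lambda$.
In the other direction, no intervention of cost less than $\eta_0$ meets
the target at any profile.

\begin{remark}[Finite precision]
\label{rem:precision}
The only discontinuous operations in Theorem~\ref{thm:rounding} are the
tests $D_o(w)\le\min_{o'\ne o}D_{o'}(w)+8R$.
The shifts have densities bounded by $S^{O(1)}$, and there are $S^{O(k)}$
tests.
With probability at least $1-\eps$, all of them have margin $S^{-O(k)}$.
The other $S^{O(k)}$ operations have Lipschitz constants at most
$\exp(S^{O(1)})$ on the ranges used.
Thus $S^{O(k)}$ bits reproduce $f$ to within $\zeta$, except with
probability $\eps$.
Step~3 applies to any $f$, may use rational upper bounds for
$\tilde t$ and $\Delta$, and always gives $\|h\|\le\|\bar h\|$.
After reducing $\eps$ by a constant factor, the theorem therefore holds
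in the bit model.
The identity in \eqref{eq:certificate} can be checked exactly.
\end{remark}

% ----------------------------------------------------------------
\subsection{Nearest stable matrices and edge removal}
% ----------------------------------------------------------------

In the following statements $k$ and $S$ are as in
Theorem~\ref{thm:main}, and $G=I$.

\begin{corollary}[Nearest stable matrix]
\label{cor:nearest}
Let $B\ge0$, and let $d_*$ be its Frobenius distance from the nonnegative
matrices of spectral radius at most one.
In randomized time $S^{O(k)}$ one can find $X\ge0$ with
\[
\rho(X)<1,
\qquad
\E\|B-X\|_F\le S^{O(1/k)}d_*+\eps\|B\|_F .
\]
The same holds for Metzler matrices, with the spectral abscissa and the
threshold zero in place of the spectral radius and the threshold one.
\end{corollary}

\begin{proof}
Replacing $X$ by the entrywise minimum of $X$ and $B$ increases neither
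the level nor the distance. Thus only $X\le B$ matters.
For $B\ge0$, apply Theorem~\ref{thm:main} with $p=2$, $\bar h=B$ and
$\Lambda=1$.

In the Metzler statement we exclude the trivial input $B=0$.
Take $\Lambda=0$, $\bar h_{ij}=B_{ij}$ for $i\ne j$, and
$\bar h_{ii}=2\sum_{l,j}|B_{lj}|$.
Then $B-\bar h$ is diagonal with negative diagonal entries.
Comparison with $X=0$ gives $d_*\le\|B\|_F$, so these capacities admit an
optimal $X$.
Finally $\|\bar h\|_F\le3N^2\|B\|_F$, and we rescale $\eps$.
\end{proof}

\begin{corollary}[Edge removal in directed networks]
\label{cor:removal}
Let $B\ge0$ and $\Lambda>0$, and assign positive costs to a set of
removable entries.
Let $\mathrm{OPT}<\infty$ be the least cost of a set whose deletion gives
spectral radius at most $\Lambda$.
In randomized time $S^{O(k)}$ one can find a set whose deletion gives
spectral radius at most $(1+\eps)\Lambda$, with expected cost at most
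$\eps^{-1}S^{O(1/k)}\mathrm{OPT}$.
\end{corollary}

\begin{proof}
If $\rho(B)<(1+\eps)\Lambda$, delete nothing.
Otherwise try each possible value $c_0$ for the largest cost in an
optimal set.
Put $\bar h_{ij}=B_{ij}$ on the removable entries of cost at most $c_0$,
and $\bar h_{ij}=0$ elsewhere.
Take $p=1$, with $c_{ij}B_{ij}$ equal to the removal cost.
Whenever its hypothesis holds, apply Theorem~\ref{thm:main} with target
$(1+\eps/4)\Lambda$ and accuracy $N^{-2}/2$.

Delete the entries with $h_{ij}\ge\eps B_{ij}/4$, at cost at most
$4\|h\|/\eps$.
The remaining matrix is bounded entrywise by $(B-h)/(1-\eps/4)$, so its
spectral radius is at most $(1+\eps)\Lambda$.
For the correct $c_0$ the hypothesis holds, $\eta_*\le\mathrm{OPT}$, and
$\|\bar h\|\le N^2\mathrm{OPT}$.
Return the cheapest set found.
\end{proof}

% ================================================================
\section{Limits of global control guarantees}
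\label{sec:limits}
% ================================================================

Here $G=I$ and the norm is the unweighted entrywise $L^1$ norm.

% ----------------------------------------------------------------
\subsection{Constant factors}
% ----------------------------------------------------------------

Let $B=\bar h$ be the adjacency matrix of a digraph, and let
$\Lambda=1/2$.
Deleting a feedback arc set gives level zero.
Conversely, if $\rho(B-h)\le1/2$, the edges with $h_{ij}\ge1/2$ meet
every cycle.
Thus $\eta_*$ is within a factor two of the minimum size of a feedback
arc set.
That size is hard to approximate within any constant under the Unique
Games Conjecture \cite{GHMRC}; the preprint \cite{OpenAI} gives
NP-hardness for the equivalent vertex problem.
The factor in Theorem~\ref{thm:main} cannot be expected to be constant.

% ----------------------------------------------------------------
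\subsection{Signed operators}
% ----------------------------------------------------------------

The level \eqref{eq:level} is also defined without sign conditions.
The following reduction shows that global control is then much harder.
We use the theorem of Dinur and Safra \cite{DinurSafra}:
for every fixed $\delta>0$, it is NP-hard to approximate, within
$2^{(\log n)^{1-\delta}}$, the least number of true inputs that satisfy
a monotone Boolean formula of size $n$.

\begin{proposition}[Hardness of signed control]
\label{prop:signed}
For signed $B$, $\Lambda=1$, and every fixed $\delta>0$, it is NP-hard to
find $0\le h\le\bar h$ with
\[
\lambdaup(B-h,I)<2,
\qquad
\|h\|\le2^{(\log S)^{1-\delta}}\eta_*+\|\bar h\|/S .
\]
This holds even when $\lambdaup(B-\bar h,I)\le0$.
\end{proposition}

\begin{proof}
Represent the formula by $n$ nodes, which are inputs or binary gates.
Introduce a coordinate $v_0$ and a coordinate $v_g$ for each node.
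Consider the linear forms
\[
\begin{array}{ll}
v_g&\text{for each input }g,\\
v_g-v_a-v_b&\text{for each gate }g=a\vee b,\\
v_g-v_a,\quad v_g-v_b&\text{for each gate }g=a\wedge b,\\
v_0-v_g&\text{for the output node }g.
\end{array}
\]
Give each form $\phi$ a further coordinate $v_\phi$, and define $B$ by
\[
(B^Tv)_\phi=\phi(v),\qquad
(B^Tv)_g=0,\qquad
(B^Tv)_0=3^{n+3}\sum_\phi v_\phi .
\]
Only the coefficients of the input forms are controllable, each with
capacity one. The bit length is polynomial in $n$.

Given a satisfying assignment, delete the coefficients of its true
inputs. For small $t>0$, put $v_0=1$ and $v_\phi=t$.
Put $v_g=1$ at true nodes and $v_g=t^2$ at false nodes.
Every modified form is at most $t^2$.
Letting $t\downarrow0$ shows that the level is at most zero.

Conversely, suppose that $(B-h)^Tv\le2v$ for some $v>0$.
Then $\mu=\max_\phi v_\phi\le2\cdot3^{-n-3}v_0$.
Declare an input true if its coefficient is reduced by at least $1/2$.
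A false input has $v_g\le4\mu$.
By induction, a false node of depth $d$ has $v_g\le4\cdot3^d\mu$.
A false output would give $v_0\le6\cdot3^n\mu<v_0$.
Hence the assignment is satisfying, and it has at most $2\|h\|$ true
inputs.

The least number of true inputs therefore lies between $\eta_*$ and
$2\eta_*$. It is at least one, while $\|\bar h\|/S\le1$.
The cited theorem, with $\delta/2$ in place of $\delta$, completes the
proof.
\end{proof}

Take $k=\lfloor\sqrt{\log S}\rfloor$ and $\delta<1/2$.
An extension of Theorem~\ref{thm:main} to signed matrices would then give
randomized quasipolynomial-time algorithms for all of NP.

% ================================================================
\section{Conclusion}
% ================================================================

We have shown that, for Metzler pencils, one trial profile can both
certify a target level and support an intervention whose cost is within
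a subpolynomial factor of the global minimum, up to the stated additive
term. Such a profile can be found in quasipolynomial time, and any fixed
power of the size is attainable in polynomial time.
Signed pencils admit the same certificates, but under a standard
complexity assumption they do not admit this subpolynomial guarantee.

These are complexity results: the constants and the linear programs are
too large for direct numerical use.
The running time is polynomial in $1/\eps$ for fixed $k$, so the bound is
purely multiplicative only when $\eta_*/\|\bar h\|$ is at least inverse
polynomial.
We have not determined whether a polylogarithmic factor is attainable
for \eqref{eq:budget}, or whether the dependence on $1/\eps$ can be made
logarithmic.

\end{document}
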